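# Classifying the Continuous Attractors of Low-Rank Ring Models with a Step Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ring model, the translation symmetry of the connectivity produces a circle of stable activity patterns. Here we determine which other manifolds such a circuit can store. We consider neural fields on a single ring, with a step transfer function, a translation-invariant kernel of finite rank, and a uniform input. We prove that a closed connected manifold of positive dimension occurs as a normally stable manifold of fixed points if and only if it is the mapping torus of a diffeomorphism of finite order. Symmetric weights suffice. One ring can therefore store a torus of any dimension, a Klein bottle, or the product of a circle with any closed connected manifold, but never a sphere of dimension two or more, nor the rotation group $SO(3)$. The attractors we construct are exact and locally attracting; they use tuned weights and, in general, a very large rank. Finally, if kernel and input need not be translation-invariant, a ring with finitely many Fourier modes reproduces any polynomial vector field exactly on a bounded set.

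**Keywords:** continuous attractor, ring model, neural manifold, low-rank connectivity, neural field model

## Introduction

In several brain areas, the population activity stays close to a manifold of recognisable topology: a circle for head-direction cells [1], a torus for a module of grid cells [2]. The usual explanation is a *continuous attractor*, that is, a manifold of stable stationary states. Now that this topology can be measured, one would like to know what it implies about the underlying circuit [3].

In one family of models, the attractor reflects the space on which the neurons are arranged. The prototype is the ring model, where translating a stable bump of activity produces a circle of stable states [4–6]. The same principle underlies recent constructions on more general manifolds [7, 8] and the theory of fixed-point manifolds in equivariant networks [9]. A second family relies on tuning instead of continuous symmetry. It includes exact line and ring attractors in linear or threshold-linear networks [10, 11], and approximate attractors in trained networks [12].

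Pezon, Schmutz and Gerstner [13] placed circuit structure and collective dynamics in a common framework, and showed that the space of neurons and the neural manifold can have different dimensions. Two of their results pull in opposite directions. One-dimensional circuits are flexible: they approximate arbitrary collective dynamics when no smoothness is imposed on the connectivity (see [14] for approximation results in layered fields). Symmetric circuits are constrained: their symmetries pass to the collective dynamics. Neither result determines which attractors a circuit can have. Approximation need not preserve a continuum of fixed points [15], and an inherited symmetry is only a necessary condition.

We settle this problem for finite-rank ring models with the step transfer function used in the examples of [13], by answering three questions. (i) Can a single translation-invariant ring have a continuous attractor of dimension greater than one? (ii) Exactly which closed manifolds occur? (iii) Are the restrictions caused by the dimension of the circuit, or by its symmetry? We know of no earlier example for (i) in this class of models, nor of any classification as in (ii).

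We begin with an explicit toroidal attractor, then state the classification, and finally remove the symmetry. The proofs use three classical ideas. The first is Amari's reduction of stability to the motion of threshold crossings [4]. The second is the link between Fourier coefficients of unions of arcs and logarithms of rational functions [16], which is related to the encoding of signals by crossing times [17, 18]. The third is Nash's method for describing a manifold by polynomial equations [19]. Our result is similar in spirit to universality theorems for mechanical linkages [20].

## Results

### Ring models and their continuous attractors

Neurons have positions $z\in\mathbb R/2\pi\mathbb Z$, and $\langle\cdot\rangle$ denotes the average over $z$. A *ring model* is the field equation

$$\partial_t v(z)=-v(z)+\int_0^{2\pi}w(z-z')\,\phi(v(z'))\,\frac{dz'}{2\pi}+I, \tag{1}$$

where $\phi$ is the indicator function of $(0,\infty)$, the kernel $w$ is a real trigonometric polynomial, and $I$ is a constant. Let $\mathcal F$ be the real space spanned by the constants and the Fourier modes of $w$. Components outside $\mathcal F$ decay exponentially, and the *collective dynamics* are the restriction of Eq.(1) to $\mathcal F$. This is the ring model of [13], with finitely many harmonics instead of one and with a uniform input.

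A *continuous attractor* is a closed (compact, without boundary), connected, smooth submanifold $\mathcal A\subset\mathcal F$ of positive dimension such that:

1. every point of $\mathcal A$ is a fixed point;
2. the vector field is $C^1$ near $\mathcal A$;
3. at each point of $\mathcal A$, the Jacobian has $\dim\mathcal F-\dim\mathcal A$ eigenvalues with negative real part.

This is the usual requirement of normal stability [15]. All the ring models we construct have symmetric weights, which we write as

$$w(z)=\pi J_0+2\pi\sum_{n\ge1}J_n\cos nz. \tag{2}$$

### A single ring generates a toroidal attractor

Fix a small $\rho>0$ and let $r_0=\sqrt{1-\rho^2}$. Consider the fields

$$v(z)=\big(2\cos\theta+r_0+2\rho\cos(z+\varphi)\big)\big(\sin\theta+\tfrac14\sin2\theta\big),\qquad \theta=8z+\psi. \tag{3}$$

Each has sixteen bumps. The phase $\psi$ sets their positions, and the independent phase $\varphi$ sets a slow modulation of their widths. Choose

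$$J_7=J_9=1,\quad J_8=1+\frac1{4r_0},\quad J_{15}=J_{17}=-\frac1{4r_0},\quad J_{16}=\frac{4+r_0}{2(3-\rho^2)},\quad J_{24}=\frac{-3}{4r_0(2-5\rho^2)}. \tag{4}$$

Set $J_n=-\lambda$ for $n\in\{0,\dots,6,10,\dots,13,23,25\}$, all other $J_n$ to zero, and $I=\pi\lambda/2$.

**Proposition 1.** *For $\rho$ small enough, and then $\lambda$ large enough, the two-dimensional torus of Eq.(3) is a continuous attractor of this ring model. Tori of all higher dimensions are obtained by adding modulation frequencies.*

Translation accounts for only one of the two neutral directions. Along the other, the modulation slides relative to the bumps, with exactly zero restoring force.

### The ring imposes exactly one topological constraint

Let $\Phi$ be a diffeomorphism of a closed connected manifold $M$, which may be a point. Its *mapping torus* is obtained from $M\times[0,1]$ by gluing $(\xi,1)$ to $(\Phi\xi,0)$. We say that $\Phi$ has *finite order* if $\Phi^q$ is the identity for some $q\ge1$.

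**Theorem 1.** *For a closed connected smooth manifold $\mathcal A$ of positive dimension, the following are equivalent.*

1. *$\mathcal A$ is diffeomorphic to a continuous attractor of a ring model (1).*
2. *$\mathcal A$ is diffeomorphic to a continuous attractor of a ring model (1) with symmetric weights.*
3. *$\mathcal A$ is diffeomorphic to the mapping torus of a diffeomorphism of finite order.*

**Corollary 1.** *For every closed connected $M$, the product $M\times S^1$ is a continuous attractor of a ring model (1). The closed surfaces that occur are exactly the torus and the Klein bottle. No manifold with first Betti number zero occurs; this excludes $SO(3)$ and the spheres $S^k$, $k\ge2$.*

The constraint is stronger than the inheritance of symmetry. Both $S^3$ and $SO(3)$ carry free actions of the circle, yet both are excluded. The reason is that the sum of the positions of the rising edges of the bumps is an angle defined on the whole attractor, and this angle winds under translation.

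For the converse, we modulate a periodic pattern of bumps by a slowly varying function $r(z)$. The Fourier coefficients of the firing rate are then exact polynomials in those of $r$. If one of them vanishes on a family of stationary patterns, strong inhibition can be added at that frequency without disturbing the family. Each inhibited frequency thus enforces a polynomial equation. We show that these equations suffice to describe every mapping torus in Theorem 1, and that the remaining perturbations decay.

### Without translation invariance, polynomial dynamics are exact

Consider now a general kernel $\sum_{\mu=1}^Df_\mu(z)g_\mu(z')$ on the ring, with a static input $f_0(z)$. As in [13], the latent variables $\boldsymbol\kappa\in\mathbb R^D$ obey

$$\dot\kappa_\mu=-\kappa_\mu+\Big\langle g_\mu\,\phi\Big(f_0+\sum_\nu f_\nu\kappa_\nu\Big)\Big\rangle. \tag{5}$$

**Proposition 2.** *For every polynomial vector field $G$ on $\mathbb R^D$ and every bounded set, there are trigonometric polynomials $f_0,f_\mu,g_\mu$ for which the right-hand side of Eq.(5) equals $G$ on that set. In particular, every closed connected manifold of positive dimension is a continuous attractor of such a circuit.*

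For step neurons and polynomial targets, the approximation result of [13, Appendix E.2] therefore holds with zero error and analytic connectivity.

## Discussion

The first question has a positive answer: one translation-invariant ring supports exact continuous attractors of every dimension. The second is answered by Theorem 1. Within this model class, toroidal activity is compatible with a circular circuit, whereas a spherical attractor rules such a circuit out. For the third question, Proposition 2 shows that the restriction comes entirely from translation invariance.

These results have limitations. First, they concern the field limit and the step transfer function. For a steep logistic transfer function, the vector field near our attractors is $C^1$-close to the one studied here, because all threshold crossings are simple. The attractors then persist as attracting invariant manifolds [15, 21], possibly with slow drift. We claim no classification for sigmoids.

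Second, some Fourier coefficients of the kernel are tuned exactly, although the inhibition $\lambda$ only has to be large. The attraction is local, and other attractors may coexist.

Finally, the general construction uses very high frequencies and weak modulations. It establishes what the architecture permits, and is not proposed as a biological mechanism. The smallest rank needed for a given manifold remains unknown.

## References

[1] Chaudhuri, R., Gerçek, B., Pandey, B., Peyrache, A., Fiete, I.: The intrinsic attractor manifold and population dynamics of a canonical cognitive circuit across waking and sleep. Nature Neuroscience **22**, 1512–1520 (2019)

[2] Gardner, R.J., et al.: Toroidal topology of population activity in grid cells. Nature **602**, 123–128 (2022)

[3] Langdon, C., Genkin, M., Engel, T.A.: A unifying perspective on neural manifolds and circuits for cognition. Nature Reviews Neuroscience **24**, 363–377 (2023)

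[4] Amari, S.: Dynamics of pattern formation in lateral-inhibition type neural fields. Biological Cybernetics **27**, 77–87 (1977)

[5] Ben-Yishai, R., Bar-Or, R.L., Sompolinsky, H.: Theory of orientation tuning in visual cortex. PNAS **92**, 3844–3848 (1995)

[6] Zhang, K.: Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. Journal of Neuroscience **16**, 2112–2126 (1996)

[7] Claudi, F., Chandra, S., Fiete, I.: A theory and recipe to construct general and biologically plausible integrating continuous attractor neural networks. Preprint (2025)

[8] Centonze, M.S.: Hebbian field networks: a theoretical framework for geometric attractors. arXiv:2612.12022 (2026)

[9] Di Bernardo, A., Valente, A., Mastrogiuseppe, F., Ostojic, S.: Shaping manifolds in equivariant recurrent neural networks. Preprint (2025)

[10] Seung, H.S.: How the brain keeps the eyes still. PNAS **93**, 13339–13344 (1996)

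[11] Noorman, M., Hulse, B.K., Jayaraman, V., Romani, S., Hermundstad, A.M.: Maintaining and updating accurate internal representations of continuous variables with a handful of neurons. Nature Neuroscience **27**, 2207–2217 (2024)

[12] Darshan, R., Rivkind, A.: Learning to represent continuous variables in heterogeneous neural networks. Cell Reports **39**, 110612 (2022)

[13] Pezon, L., Schmutz, V., Gerstner, W.: Linking neural manifolds to circuit structure in recurrent networks. Preprint version (2024)

[14] Rakotomalala, M., Zimmer, J.: Layered dissipative neural fields: bounding the dimension of the population activity manifold with infinitely many neurons. arXiv:2609.18774 (2026)

[15] Ságodi, Á., Martín-Sánchez, G., Sokół, P., Park, I.M.: Back to the continuous attractor. arXiv:2408.00109 (2024)

[16] Courtney, D.: Unions of arcs from Fourier partial sums. New York Journal of Mathematics **16**, 235–243 (2010)

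[17] Bar-David, I.: An implicit sampling theorem for bounded bandlimited functions. Information and Control **24**, 36–44 (1974)

[18] Logan, B.F.: Click modulation. AT&T Bell Laboratories Technical Journal **63**, 401–423 (1984)

[19] Nash, J.: Real algebraic manifolds. Annals of Mathematics **56**, 405–421 (1952)

[20] Kapovich, M., Millson, J.J.: Universality theorems for configuration spaces of planar linkages. Topology **41**, 1051–1107 (2002)

[21] Fenichel, N.: Persistence and smoothness of invariant manifolds for flows. Indiana University Mathematics Journal **21**, 193–226 (1971)

## Methods

### Notation

We write $\zeta=e^{iz}$, $\|u\|^2=\langle|u|^2\rangle$, and $[u]_n$ for the coefficient of $\zeta^n$ in a Fourier or power series. Complex conjugates of polynomials in $\zeta$ are taken on $|\zeta|=1$. A submanifold is *cut out cleanly* by a system of equations if it satisfies them and, at each of its points, the solutions of the linearised equations form its tangent space. The system may have other solutions elsewhere.

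### Modulated square waves

Let $r$ be a real trigonometric polynomial of degree at most $B$, with $|r|<2$. For an integer $N>B$ and a phase $\psi$, put $\theta=Nz+\psi$, $\eta=e^{i\theta}$, and

$$v_0=(2\cos\theta+r)\sin\theta=\frac{iPQ}{2\eta^2},\qquad P=1+r\eta+\eta^2,\qquad Q=1-\eta^2. \tag{6}$$

Both $P$ and $Q$ are polynomials in $\zeta$ of degree $2N$, with constant term $1$.

**Lemma 1.** *The field $v_0$ has $4N$ zeros, all simple, and*

$$\phi(v_0)=\frac12+\frac1\pi\operatorname{Im}\sum_{n\ge1}C_n\zeta^n,\qquad \sum_{n\ge1}C_n\zeta^n=\log\frac PQ. \tag{7}$$

*Proof.* At the $2N$ zeros of $\sin\theta$, we have $v_0'=N(2\pm r)>0$, and $2\cos\theta+r$ takes alternating signs. The latter function has degree $N$, so it has exactly one zero, which is simple, between any two consecutive ones. Thus the rising edges of $\phi(v_0)$ are the roots of $Q$, and its falling edges are the roots of $P$. Integration gives, for $n\ge1$,

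$$2\pi i\,[\phi(v_0)]_n=\frac1n\Big(\sum_{\rm rising}e^{-inz_k}-\sum_{\rm falling}e^{-inz_k}\Big).$$

This equals $[\log(P/Q)]_n$, since each of $P,Q$ is the product of the factors $1-\zeta e^{-iz_k}$ over its roots. Finally, $P/Q=i(2\cos\theta+r)/(2\sin\theta)$ has argument $\pi(\phi(v_0)-\frac12)$ modulo $2\pi$. Hence the mean of $\phi(v_0)$ is $\frac12$ modulo $2$, and so equals $\frac12$. □

Expanding in $\eta$, we obtain

$$\log\frac PQ=\sum_{j\ge1}c_j(r)\eta^j,\qquad c_1=r,\quad c_2=2-\frac{r^2}2,\quad c_3=\frac{r^3}3-r. \tag{8}$$

Each $c_j$ is a real polynomial, equal to $(-1)^{j-1}r^j/j$ plus terms of degree at most $j-2$. The $j$-th term has its frequencies in $[j(N-B),j(N+B)]$, which we call *band $j$*. If $N>(2j+1)B$, band $j$ meets no other band.

### Families of fixed points

Let $S\subset\{1,\dots,B\}$ be *sum-free*: no sum of two elements of $S$, equal or not, belongs to $S$. Let $\mathcal R_S$ be the space of real trigonometric polynomials with frequencies in $\{0\}\cup\pm S$. For $r\in\mathcal R_S$, write $r=r_0+\tilde r$ with $r_0=\langle r\rangle$, and put $\sigma=\|\tilde r\|^2$. Fix $\gamma=1/4$, take $N>7B$, and define

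$$v_{\psi,r}=v_0\,(1+2\gamma\cos\theta)=\operatorname{Im}\big((r+\gamma)\eta+(1+\gamma r)\eta^2+\gamma\eta^3\big). \tag{9}$$

The positive factor $1+2\gamma\cos\theta$ leaves the firing rates unchanged. Its purpose is to stabilise the pattern.

Since $S$ is sum-free, $\tilde r^2$ has no frequency in $\pm S$, and $\langle\tilde r^3\rangle=0$. Comparing Eqs.(8) and (9), we find that $v_{\psi,r}=\operatorname{Im}\sum_nJ_nC_n\zeta^n$ for

$$\begin{gathered}J_{N\pm n}=1,\qquad J_{2N\pm n}=-\frac\gamma{r_0}\qquad(n\in S),\\ J_N=1+\frac\gamma{r_0},\qquad J_{2N}=\frac{2(1+\gamma r_0)}{4-r_0^2-\sigma},\qquad J_{3N}=\frac{-3\gamma}{r_0(3-r_0^2-3\sigma)},\end{gathered} \tag{10}$$

with all other $J_n$ zero, provided the denominators do not vanish. By Eqs.(2) and (7), this is the fixed-point equation with $I=0$. The weights depend on $r$ only through $r_0$ and $\sigma$. One kernel therefore makes all the fields with given $r_0$ and $\sigma$ stationary.

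### A criterion for stability

A *test* is an equation on $\mathcal R_S$ of the form

$$[c_j(r)]_f=0,\qquad j\ge2,\quad 0<|f|\le jB,\quad\text{with } |f|\notin S\text{ if }j=2. \tag{11}$$

For a variation $x\in\mathcal R_S$ of $r$, put $X=\langle x\rangle$, $Y=\langle\tilde rx\rangle$, and

$$H(x)=-\frac\gamma{r_0}(1+r_0^2-\sigma)X^2-J_{2N}(r_0X+Y)^2-J_{3N}\big((r_0^2+\sigma-1)X+2r_0Y\big)^2. \tag{12}$$

**Proposition 3.** *For each compact interval $\mathcal K\subset(0,\sqrt3)$, there is an $\varepsilon>0$, depending only on $\mathcal K$, with the following property. Let $V\subset\mathcal R_S$ be a closed connected manifold on which $r_0\in\mathcal K$ and $\sigma$ are constant, $|\tilde r|\le\varepsilon$, and a finite set of tests holds. Suppose that, at each $r\in V$, every solution $x$ of the linearised tests is tangent to $V$ or has $H(x)>0$. Let $N>7B$, and $N>(2j+1)B$ for every test. Then:*

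1. *$\mathcal A=\{v_{\psi,r}:\psi\in S^1,\ r\in V\}\cong S^1\times V$ is a continuous attractor of a ring model with symmetric weights.*
2. *The same holds for any closed connected submanifold of positive dimension that is cut out cleanly from $\mathcal A$ by an equation $C_n=0$ with $n>3N$.*

The model in point 1 is explicit. Let $Z$ consist of the frequencies $jN\pm f$ of the tests, together with all $0<n<2N-2B$ such that $n-N\notin\{0\}\cup\pm S$. This set avoids the frequencies in Eq.(10). We add $J_n=-\lambda$ for $n\in Z\cup\{0\}$ and take $I=\pi\lambda/2$, with $\lambda$ large. The proof is in Appendix A.

### Tori: proof of Proposition 1

Take $S=\{1,5,\dots,5^{m-1}\}$. This set has no nontrivial additive relation with at most four terms, so

$$[c_3(r)]_n=[r]_n\big(r_0^2+\sigma-|[r]_n|^2-1\big)\qquad(n\in S).$$

These $m$ tests hold on the $m$-torus $V$ defined by $|[r]_n|=\rho$ and $r_0=\sqrt{1-(2m-1)\rho^2}$. Put $Y_n=\operatorname{Re}(\overline{[r]_n}[x]_n)$, so that $Y=2\sum_{n\in S}Y_n$. The linearised tests read $r_0X+Y-Y_n=0$. Hence $Y_n=Y/2m$ and $r_0X=-\beta Y$, where $\beta=1-1/2m$.

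If $Y=0$, then $x$ is tangent to $V$. Otherwise, as $\rho\to0$,

$$H(x)/Y^2\longrightarrow-\tfrac12\beta^2-\tfrac56(1-\beta)^2+\tfrac32>0.$$

Proposition 3 gives a torus of dimension $m+1$. The case $m=1$, $N=8$ is Eqs.(3)–(4). □

### Polynomial dynamics: proof of Proposition 2

Let $p\ge1$ bound the degree of $G$. Put $n_\mu=(2p+1)^\mu$ and $r=\delta\sum_\mu\kappa_\mu\cos n_\mu z$, with $\delta>0$ so small that $|r|<2$ on the given set. Take $B=n_D$, $N>(2p+1)B$ and $\psi=0$. Then $v_0=f_0+\sum_\mu f_\mu\kappa_\mu$, where $f_0=\sin2Nz$ and $f_\mu=\delta\cos(n_\mu z)\sin Nz$.

By Lemma 1, the constants and the coefficients $[c_j(r)]_f$ with $j\le p$ are finite linear combinations of Fourier coefficients of $\phi(v_0)$. By triangularity, so are the $[r^j]_f$. For a monomial $\boldsymbol\kappa^\alpha$ of degree $j\le p$, the frequency $f=\sum_\mu\alpha_\mu n_\mu$ has only one representation as a sum of $j$ terms $\pm n_\mu$, up to order. Thus $[r^j]_f$ is a nonzero multiple of $\boldsymbol\kappa^\alpha$. Taking linear combinations and real parts gives $g_\mu$ with $\langle g_\mu\phi(v_0)\rangle=\kappa_\mu+G_\mu(\boldsymbol\kappa)$.

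For the last assertion, Lemma 2 below cuts out a copy of the manifold cleanly by polynomial equations. Take for $G$ minus the gradient of the sum of their squared moduli. □

## Appendix

## A Stability: proof of Proposition 3

### A.1 Reduction to the threshold crossings

On $\mathcal A$, the mean rate is $\frac12$ and $C_n=0$ for $n\in Z$. Hence $\mathcal A$ consists of fixed points for every $\lambda$. Fix $v\in\mathcal A$, with zeros $z_1,\dots,z_{4N}$. They are simple, so the vector field is smooth near $v$.

The derivative of $\phi(v)$ in a direction $u$ is $\sum_k\mu_k\delta_{z_k}$, where $\mu_k=u(z_k)/|v'(z_k)|$. Write $\mu=Lu$. The corresponding derivative of $C_n$ is

$$F_n=i\sum_k\mu_ke^{-inz_k}.$$

The Jacobian is $-\mathrm{Id}+UL$, with $U\mu=\frac1{2\pi}\sum_kw(\cdot-z_k)\mu_k$. The nonzero eigenvalues of $UL$ and $LU$ agree, with algebraic multiplicities. Moreover, $LU$ is self-adjoint for the inner product with weights $|v'(z_k)|$, and the quadratic form of $\mathrm{Id}-LU$ is

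$$\mathcal E(\mu)=\sum_k|v'(z_k)|\mu_k^2-\frac{J_0}2\Big(\sum_k\mu_k\Big)^2-\sum_{n\ge1}J_n|F_n|^2. \tag{13}$$

Differentiating the fixed-point equation gives $u=ULu$ for $u\in T_v\mathcal A$. Thus $\mathcal T=L(T_v\mathcal A)$ has dimension $\dim\mathcal A$ and lies in the kernel of the bilinear form of $\mathcal E$. It suffices to prove that $\mathcal E\ge0$ with kernel exactly $\mathcal T$.

Write $\mathcal E=\mathcal E_0+\lambda\mathcal E_1$, where $\mathcal E_0$ uses the weights of Eq.(10) and

$$\mathcal E_1=\tfrac12\Big(\sum_k\mu_k\Big)^2+\sum_{n\in Z}|F_n|^2.$$

The space $\mathcal T$ lies in the kernels of both forms. We will show that

$$\mathcal E_1(\mu)=0\ \text{ and }\ \mu\notin\mathcal T\quad\Longrightarrow\quad\mathcal E_0(\mu)>0. \tag{14}$$

Point 1 then follows by the standard argument for Finsler's lemma. The pairs $(v,\mu)$ with $\mu$ a unit vector orthogonal to $\mathcal T$ and $\mathcal E_0(\mu)\le0$ form a compact set. On it, $\mathcal E_1$ is bounded away from zero, so every sufficiently large $\lambda$ works.

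For point 2, decrease $J_n$ by $1$. Points with $C_n=0$ remain stationary, and $\mathcal E$ increases by $|F_n|^2$. By cleanness, its kernel becomes the image under $L$ of the tangent space of the submanifold.

### A.2 Perturbations that escape the inhibition

Assume $\mathcal E_1(\mu)=0$. Since $\sum_k\mu_k=0$, the series $F=\sum_{n\ge1}F_n\zeta^n$ is a rational function whose value on the circle is $\frac12\sum_k\mu_k\cot\frac{z_k-z}2$. Its poles are cancelled by the zeros of $v_0$. Thus $T=Fv_0$ is a real trigonometric polynomial, and

$$\mu_k=-T(z_k)/v_0'(z_k). \tag{15}$$

By the definition of $Z$, we have $F=(x-iy)\eta+O(\zeta^{2N-2B})$ for some $x,y\in\mathcal R_S$. Also $PQ=1+O(\zeta^{N-B})$. By Eq.(6), $T-x\sin\theta-y\cos\theta$ has no frequency below $-2B$. As it is real,

$$T=x\sin\theta+y\cos\theta+g,\qquad g\text{ real},\quad\deg g\le2B.$$

Split $\mu=\mu^x+\mu'$, where $\mu^x$ is induced by the variation $x$ of $r$. By Lemma 1, $\mu^x$ has sum zero and series $x\eta/P=x\sin\theta/v_0$. The series of the two parts are therefore

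$$\begin{aligned}F^x&=\sum_jc_j'(r)\,x\,\eta^j=x\eta-rx\eta^2+(r^2-1)x\eta^3+\cdots,\\ F'&=-i\,\frac{y\eta+2g\eta^2+y\eta^3}{PQ}=-i\Big(y\eta+(2g-ry)\eta^2+\big(y-r(2g-ry)\big)\eta^3+\cdots\Big).\end{aligned} \tag{16}$$

In both series, the coefficient of $\eta^j$ has degree at most $jB$. It is a real function for $F^x$ and an imaginary function for $F'$. This has two consequences.

First, the conditions $F_{jN+f}=F_{jN-f}=0$ imply $[c_j'(r)x]_f=0$. So $x$ solves the linearised tests.

Second, $\mu^x$ and $\mu'$ are orthogonal for $\mathcal E_0$. The cross terms in $\sum J_n|F_n|^2$ vanish because the weights of Eq.(10) are symmetric about the centre of each band. For the first sum in Eq.(13), note that $\mu^x=Lu$ with $u=\operatorname{Im}(x\eta+\gamma x\eta^2)$. For any vector $\mu''$ with series $F''$,

$$\sum_k|v'(z_k)|\mu_k^x\mu_k''=\sum_ku(z_k)\mu_k''=\operatorname{Re}\sum_n[x\eta+\gamma x\eta^2]_n\,\overline{F_n''}, \tag{17}$$

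and this vanishes for $\mu''=\mu'$.

### A.3 Variations of the modulation

For $\mu''=\mu^x$, Eq.(17) equals $\langle(1-\gamma r)x^2\rangle$. Write $x=X+\tilde x$. Since $S$ is sum-free, Eqs.(10) and (16) give

$$\begin{aligned}\mathcal E_0(\mu^x)={}&(1-\gamma r_0)(X^2+\|\tilde x\|^2)-2\gamma XY-J_NX^2-\|\tilde x\|^2+\frac\gamma{r_0}\|r_0\tilde x+X\tilde r\|^2\\&-J_{2N}(r_0X+Y)^2-J_{3N}\big((r_0^2+\sigma-1)X+2r_0Y\big)^2.\end{aligned}$$

In the first line, the terms in $\|\tilde x\|^2$ and $XY$ cancel, leaving $\mathcal E_0(\mu^x)=H(x)$. By hypothesis, this is positive unless $\mu^x\in\mathcal T$.

### A.4 The remaining variations

Put $s=2g-r_0y$. Varying $\psi$ gives an element of $\mathcal T$ with

$$T=v_0\,\partial_\psi\log(P/Q)=-r\cos\theta-2,$$

for which $\langle s\rangle=r_0^2-4\ne0$. After subtracting a multiple of it from $\mu'$, we may assume $\langle s\rangle=0$. It remains to show that $\mathcal E_0(\mu')>0$ unless $y=s=0$.

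From now on, $T=y\cos\theta+g$. By Eq.(15), the first sum in Eq.(13) is

$$\sum_k\frac{1+2\gamma\cos\theta(z_k)}{|v_0'(z_k)|}\,T(z_k)^2. \tag{18}$$

We first evaluate all terms at $\tilde r=0$, keeping $y$ and $g$ fixed. The zeros then form four regular $N$-gons, on which $\cos\theta=1,-1,-r_0/2,-r_0/2$. The corresponding values of $|v_0'|/N$ are $2+r_0$, $2-r_0$, and twice $(4-r_0^2)/2$. On each polygon, $T^2$ agrees with a trigonometric polynomial of degree at most $4B<N$, whose average over the polygon is its mean. Hence Eq.(18) equals

$$\Big\langle\frac{(1+2\gamma)(g+y)^2}{2+r_0}+\frac{(1-2\gamma)(g-y)^2}{2-r_0}+\frac{(1-\gamma r_0)s^2}{4-r_0^2}\Big\rangle=\Big\langle\frac{2(1-\gamma r_0)}{4-r_0^2}s^2+2\gamma sy+(1+\gamma r_0)y^2\Big\rangle.$$

By Eq.(16), the sum $\sum J_n|F_n'|^2$ equals

$$(J_N+J_{3N})\langle y\rangle^2+\sum_{n\in\pm S}\Big(|[y]_n|^2-\frac\gamma{r_0}|[s]_n|^2\Big).$$

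The difference is a sum of squares:

$$\frac{2(1-\gamma r_0)}{4-r_0^2}\|s\|^2+\frac\gamma{r_0}\sum_{n\in\pm S}\big|r_0[y]_n+[s]_n\big|^2+\frac{\gamma r_0(4-r_0^2)}{3-r_0^2}\langle y\rangle^2. \tag{19}$$

It is at least $c(\|y\|^2+\|s\|^2)$, where $c>0$ depends only on $\mathcal K$.

Now let $|\tilde r|\le\varepsilon$. All implied constants below depend only on $\mathcal K$. Each zero $z_k$ lies within $O(\varepsilon/N)$ of its unperturbed position $z_k^0$, and the arcs joining these pairs are disjoint. Bernstein's inequality gives $|r'|\le B\varepsilon$. The weights in Eq.(18), which are of order $1/N$, therefore change by factors $1+O(\varepsilon)$. By the Cauchy–Schwarz inequality and $\deg T\le2N$,

$$\frac1N\sum_k|T(z_k)-T(z_k^0)|^2\le O(\varepsilon/N^2)\,\|\partial_zT\|^2=O(\varepsilon)\|T\|^2.$$

Thus Eq.(18) changes by $O(\sqrt\varepsilon)(\|y\|^2+\|s\|^2)$. By Eqs.(10) and (16), $\sum J_n|F_n'|^2$ changes by $O(\varepsilon)(\|y\|^2+\|s\|^2)$. For small $\varepsilon$, Eq.(19) dominates both errors. This proves Eq.(14), and with it Proposition 3. □

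## B Encoding a mapping torus in Fourier coefficients

Fix a closed connected manifold $M$ and a diffeomorphism $\Phi$ with $\Phi^q=\mathrm{id}$. Let $\omega=e^{2\pi i/q}$. A complex coordinate has *weight* $k$ if the generator of $\mathbb Z/q$ multiplies it by $\omega^k$. Its conjugate then has weight $-k$, and weights add modulo $q$ in monomials.

We need two preliminary lemmas. The first is an equivariant form of Nash's argument [19], included for completeness.

**Lemma 2.** *There is an embedding $M\subset\mathbb C^\ell$, with coordinates $\xi_i$ of weights $0\le k_i<q$, on which the generator acts as $\Phi$. It is cut out cleanly by polynomials in $\xi,\bar\xi$ with integer coefficients, each having all its monomials of one weight. Moreover, $\sum_i|\xi_i|^2$ is constant on $M$, $k_\ell=0$, and the equations include $\xi_\ell=1$ and $\bar\xi_\ell=1$.*

*Proof.* Given any embedding $\iota$ of $M$, the map $(\iota\circ\Phi^k)_{0\le k<q}$ is equivariant for a cyclic permutation of blocks. After complexifying and diagonalising, we have $M\subset\mathbb C^n$ with a diagonal unitary action.

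Take a compact invariant tubular neighbourhood, with nearest-point projection $\mathrm{pr}$. Let $\nu(\mathbf x)=\mathbf x-\mathrm{pr}(\mathbf x)$, and let $\Pi(\mathbf x)$ be the orthogonal projector onto the normal space at $\mathrm{pr}(\mathbf x)$. We write real-linear operators as $\mathbf x\mapsto A_1\mathbf x+A_2\bar{\mathbf x}$; the entries of $A_1,A_2$ are coordinates with definite weights.

Approximate $\nu$ and $\Pi$ in $C^1$ by polynomial maps $\tilde\nu$ and $\tilde\Pi$ with coefficients in $\mathbb Q(i)$, with $\tilde\Pi$ symmetric. Averaging over the group makes them equivariant, and only deletes monomials of the wrong weight. Consider the following equations for $\mathbf x$ and a real-linear operator $\mathsf P$:

$$\mathsf P=\mathsf P^{\mathsf T},\qquad\mathsf P^2=\mathsf P,\qquad\mathsf P\tilde\Pi(\mathbf x)=\tilde\Pi(\mathbf x)\mathsf P,\qquad\mathsf P\tilde\nu(\mathbf x)=0.$$

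The first two cut out the orthogonal projectors cleanly. The third then cuts out cleanly the graph of the spectral projector $\mathsf P(\mathbf x)$ of $\tilde\Pi(\mathbf x)$ for the eigenvalues near $1$. Indeed, in an eigenbasis, its linearisation in $\mathsf P$ multiplies each entry of the off-diagonal blocks by a number close to $\pm1$.

On this graph, the fourth equation is equivalent to $\Pi\mathsf P\tilde\nu=0$. This map is $C^1$-close to $\nu$, so it has exactly one zero in each normal disc, and that zero is nondegenerate. The solutions thus form a cleanly cut out manifold, which $\mathrm{pr}$ identifies equivariantly with $M$.

Finally, add three coordinates of weight zero. The first equals $i$ and satisfies $\xi^2+1=0$; it lets us make all coefficients rational, and then integer. The second is real and positive, and is determined by requiring the sum of all squared moduli to be a large integer. The third is $\xi_\ell=1$. Each is determined with nonzero derivative, which preserves cleanness. □

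**Lemma 3.** *Let $m_1,\dots,m_k$ be integers. If $n_1$ and all gaps $n_{i+1}-n_i$ exceed $2\max|m_i|+10$, there are integers $\Gamma_0=1,\Gamma_1,\dots,\Gamma_{n_k}$ with $\Gamma_{n_i}=m_i$ and the following property. Setting $\Gamma_n=0$ for $n<0$, one of the first three backward differences of $\Gamma$ vanishes at each $1\le n\le n_k$.*

*Proof.* Use increments that form nonempty runs of $+1$ and $-1$ in alternation, separated by single zeros, starting with $\Gamma_0-\Gamma_{-1}=1$. The first difference vanishes at a zero increment. The third vanishes at the next step, and the second vanishes at all other steps.

To move by $\delta$ in $n$ steps from within a positive run, use runs of lengths $\frac{n-1+\delta}2,\frac{n-1-\delta}2$ if $n-\delta$ is odd. If it is even, use lengths $\frac{n-4+\delta}2,\frac{n-2-\delta}2,1$. Starting within a negative run is symmetric. □

**Lemma 4.** *There are a multiple $K$ of $q$, a set $\mathcal D\subset\{0,\dots,K\}$, a real number $\alpha$ with $|\alpha|>1$, and polynomials*

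$$E_\xi(\zeta)=1-\zeta^q+\dots+\alpha\zeta^K\qquad(\xi\in M),$$

*written in increasing powers and with exponents in $\mathcal D$, such that:*

1. *$\|E_\xi\|$ is constant, and the polynomials $E_\xi(t\zeta)$, $|t|=1$, form an embedded copy of the mapping torus of $\Phi$;*
2. *the manifold $\mathcal P=\{aE_\xi(t\zeta):a\in\mathbb C\setminus\{0\},\ |t|=1,\ \xi\in M\}$ is cut out cleanly, among polynomials $E$ with exponents in $\mathcal D$, by finitely many equations of the forms*

$$[E^j]_f=0\quad(j\ge2,\ f\ge0),\qquad\qquad[E^2\bar E]_f=0\quad(-K\le f<0). \tag{20}$$

*Proof.* The polynomial will have four widely separated blocks. One is $\Lambda=1-\zeta^q$, one stores the coefficients of the equations of $M$, and two store $\xi$ and $\bar\xi$.

*Step 1: storing the equations.* In the equations of Lemma 2, replace $\bar\xi_i$ by an independent variable $\xi_i'$. Use variables $\xi_0,\xi_0'$ to make every equation homogeneous of a common degree $p\ge2$ in each of $\xi$ and $\xi'$. Call these the *holomorphic equations*. Add the *mixed equations*

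$$\xi_i\bar\xi_0'-\xi_0\bar\xi_i'=0\qquad(1\le i\le\ell).$$

For a large multiple $\Omega$ of $q$, put $d_0=d_0'=0$ and

$$d_i=\Omega(p+1)^i+k_i,\quad d_i'=\Omega(p+1)^{\ell+i}-k_i\quad(1\le i\le\ell),\qquad\Xi=\sum_{i=0}^\ell\xi_i\zeta^{d_i},\quad\Xi'=\sum_{i=0}^\ell\xi_i'\zeta^{d_i'}.$$

By uniqueness of expansions in base $p+1$, distinct monomials of $\Xi^p\Xi'^p$ have frequencies at least $\Omega-2pq$ apart. The same holds for $\Xi\,\overline{\Xi'}$. The frequencies of the monomials of a given equation $e$ lie in one class modulo $q$. Choose an integer $f_e$ in this class, with the $f_e$ large and far apart.

For $\Gamma=\sum_n\Gamma_n\zeta^{qn}$, consider $[\Gamma\,\Xi^p\Xi'^p]_{f_e}$ if $e$ is holomorphic, and $[\Gamma\,\Xi\,\overline{\Xi'}]_{f_e}$ if $e$ is mixed. Each monomial of frequency $d\equiv f_e$ appears with its multinomial coefficient times $\Gamma_{(f_e-d)/q}$. Prescribe these values of $\Gamma_n$ so that the result is $(p!)^2$ times the left-hand side of equation $e$. The prescribed values are integers bounded independently of $\Omega$, at arbitrarily well separated positions. For large $\Omega$, Lemma 3 extends them to a polynomial $\Gamma$ with $\Gamma_0=1$ such that

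$$[\Lambda^{j(n)}\Gamma]_{qn}=0\quad\text{for some }j(n)\in\{1,2,3\}, \tag{21}$$

at each index $n\ge1$ of the sequence.

*Step 2: separating the blocks.* Let $W$ bound all exponents used in $\Lambda,\Gamma,\Xi,\Xi'$, including those with $\Gamma_n=0$. Put $R=2p+2$. Choose a multiple $T_1>RW$ of $q$, and let $T_2=RT_1$, $T_3=RT_2$. Define $\mathcal D$ by allowing the polynomials

$$E=E_0+\zeta^{T_1}E_1+\zeta^{T_2}E_2+\zeta^{T_3}E_3,$$

where $E_0,\dots,E_3$ have the same exponents as $\Lambda,\Gamma,\Xi,\Xi'$, with arbitrary complex coefficients.

In $E^j$, a product containing $n_1,n_2,n_3$ factors from the last three blocks has frequencies in

$$T_1(n_1+Rn_2+R^2n_3)+[0,jW].$$

For $j<R$, these windows are disjoint. Hence every coefficient of $E_0^jE_1$ ($1\le j\le3$), and of $E_1E_2^pE_3^p$, is a nonzero multiple of a coefficient of a power of $E$.

Likewise, the terms of $E^2\bar E$ occupy the windows $T_1(m_1+m_2-m_3)+[-W,2W]$, with $m_i\in\{0,1,R,R^2\}$. The negative value $1+R-R^2$ arises only from $E_1E_2\bar E_3$. So the coefficients of this product are also available in Eq.(20).

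We impose the equations of Step 1, including Eq.(21), with $E_0,\dots,E_3$ in place of $\Lambda,\Gamma,\Xi,\Xi'$.

*Step 3: fixing the scales of the blocks.* For a large integer $j_0$, impose also

$$[E^{j_0}]_{T_1}=[E^R]_{T_2}=[E^R]_{T_3}=0.$$

When $E_0=\Lambda$, these equations read, in terms of the constant terms $\alpha_i=E_i(0)$,

$$j_0\alpha_1+(-1)^{T_1/q}\binom{j_0}{T_1/q}=0,\qquad R\alpha_2+\alpha_1^R=0,\qquad R\alpha_3+\alpha_2^R=0. \tag{22}$$

They determine nonzero real numbers $\alpha_i$, and $|\alpha_3|>1$ for large $j_0$. Define

$$E_\xi=\Lambda+\alpha_1\zeta^{T_1}\Gamma+\alpha_2\zeta^{T_2}\Xi+\alpha_3\zeta^{T_3}\Xi',\qquad\xi_0=\xi_0'=1,\quad\xi_i'=\bar\xi_i.$$

Its degree is $K=T_3+d_\ell'$, its top coefficient is $\alpha=\alpha_3$, and its norm is constant on $M$.

The polynomial $E_\xi(t\zeta)$ determines, and is determined by, $t^q$ and the numbers $t^{d_i}\xi_i$. It therefore embeds the quotient of $S^1\times M$ by $(t,\xi)\sim(\omega^{-1}t,\Phi\xi)$, which is the mapping torus. This proves point 1.

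*Step 4: cleanness.* Near a point of $\mathcal P$, write $E(\zeta)=a\hat E(t\zeta)$ with $\hat E_0=\Lambda$, using a local branch of $t=(-[E]_q/[E]_0)^{1/q}$. Then $a$, $t$ and the remaining coefficients of $\hat E$ are local complex coordinates. Equations without conjugates depend on $a,t$ only through a nonzero factor.

Eq.(22) fixes the constant terms of the blocks. Eq.(21) then fixes the coefficients of $\hat E_1=\alpha_1\Gamma$ one at a time. Each step has nonzero derivative in the new unknown. Write $\hat E_2=\alpha_2\Xi$ and $\hat E_3=\alpha_3\Xi'$, with $\xi_0=\xi_0'=1$. What remains are the holomorphic equations and the mixed equations, and the latter become

$$\xi_i=|t|^{2d_i'}\,\bar\xi_i'.$$

The holomorphic equations include $\xi_\ell=\xi_\ell'=1$. So the mixed equation with $i=\ell$ gives $|t|=1$, with nonzero derivative. The others give $\xi'=\bar\xi$. We are left with the clean equations of Lemma 2, which proves point 2. □

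## C Proof of Theorem 1

Point 2 trivially implies point 1.

### C.1 Point 1 implies point 3

Let $\mathcal A$ be a continuous attractor. The Jacobian has rank $\dim\mathcal F-\dim\mathcal A$ along $\mathcal A$. By the implicit function theorem, all nearby fixed points lie on $\mathcal A$. Thus $\mathcal A$ is a connected component of the set of fixed points, and is preserved by the translations $\tau_\beta v=v(\cdot-\beta)$.

Every $v\in\mathcal A$ has only simple zeros. To see this, choose $n\ge1$ with $[w]_n\ne0$; such an $n$ exists, since otherwise $\mathcal F$ would be a line. If $v(z_0)=v'(z_0)=0$, take $u=\cos n(z-z_0)\in\mathcal F$. For small $\delta>0$,

$$\big\langle u\,\big(\phi(v+\delta u)-\phi(v-\delta u)\big)\big\rangle\ge c\sqrt\delta$$

with $c>0$, because the integrand is nonnegative, and $|v|<\delta u$ on an interval around $z_0$ of length of order $\sqrt\delta$. But $[\phi(v)]_{\pm n}$ can be read off from the $C^1$ vector field, so the left-hand side is $O(\delta)$. This is a contradiction.

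Moreover, $v$ has at least one zero, since otherwise the Jacobian would be $-\mathrm{Id}$. By connectedness, all $v\in\mathcal A$ have the same number $m\ge1$ of rising edges. The sum of their positions is a smooth map $\Theta:\mathcal A\to\mathbb R/2\pi\mathbb Z$, with

$$\Theta(\tau_\beta v)=\Theta(v)+m\beta. \tag{23}$$

Hence $\Theta^{-1}(0)$ is a closed hypersurface transverse to the translations. Let $M$ be one of its components, and let $k\ge1$ be minimal such that $\Phi=\tau_{2\pi k/m}$ preserves $M$.

The map $M\times\mathbb R\to\mathcal A$, $(v,\beta)\mapsto\tau_\beta v$, is a local diffeomorphism with compact image, so it is onto. By Eq.(23) and the minimality of $k$, its identifications are generated by $(v,\beta+2\pi k/m)\sim(\Phi v,\beta)$. Thus $\mathcal A$ is the mapping torus of $\Phi$, and $\Phi^m=\mathrm{id}$.

### C.2 Point 3 implies point 2

Apply Lemma 4. For a large integer $b$, put $B=bK$ and $S=\{B-d:d\in\mathcal D\}$. This set is sum-free, since it lies in $[B-K,B]$. We use the linear coordinates $(r_0,E)$ on $\mathcal R_S$ given by

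$$r=r_0+\zeta^{-B}E+\zeta^B\bar E,\qquad E=\sum_{d\in\mathcal D}e_d\zeta^d.$$

*The equations of Lemma 4 are tests.* In $c_j(r)$, every term other than the multiple of $(\zeta^{-B}E)^j$ has frequencies at least $-(j-1)B$. Therefore

$$[c_j(r)]_{-jB+f}=\frac{(-1)^{j-1}}j[E^j]_f\qquad(0\le f<B). \tag{24}$$

For $B>3K$, expanding $r^3$ also gives $[c_3(r)]_{-B+f}=[E^2\bar E]_f$ when $-K\le f<0$. For large $b$, all the equations (20) are thus tests, with $j\le b$.

*Fixing the factor $a$.* Add the test

$$[c_b(r)]_{-(b-1)B}=\frac{(-1)^{b-1}}b\big(e_K^b+br_0e_0^{b-1}\big)=0.$$

Its two terms are the highest frequency of $(\zeta^{-B}E)^b$ and the lowest frequency of $br_0(\zeta^{-B}E)^{b-1}$. On $\mathcal P$, we have $e_0=a$ and $e_K=a\alpha t^K$. For $r_0>0$, the test determines, with nonzero derivative,

$$a=-br_0\,\alpha^{-b}\,t^{-B}. \tag{25}$$

The tests therefore cut out cleanly a cone in $\mathcal R_S$. Its section $V$ at a fixed $r_0$ is diffeomorphic to the mapping torus, and $\sigma$ is constant on $V$. The solutions of the linearised tests at $r\in V$ form the space $T_rV\oplus\mathbb Rr$.

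*Stability.* The quantities $X,Y$ vanish on $T_rV$, so we only need $H(r)>0$. For $x=r$, we have $X=r_0$ and $Y=\sigma$. As $\sigma\to0$,

$$\frac{H(r)}{r_0^2}\longrightarrow-\frac{\gamma(1+r_0^2)}{r_0}-\frac{2r_0^2(1+\gamma r_0)}{4-r_0^2}+\frac{3\gamma(r_0^2-1)^2}{r_0(3-r_0^2)}.$$

This limit tends to $+\infty$ as $r_0\uparrow\sqrt3$. Fix a compact interval $\mathcal K\subset(0,\sqrt3)$, of positive length, on which it is positive. Since $|\alpha|>1$, Eq.(25) shows that $\sup|\tilde r|\to0$ as $b\to\infty$, uniformly on $V$ and for $r_0\in\mathcal K$. So the hypotheses of Proposition 3 on $V$ hold for large $b$.

For large $b$, we can also choose $r_0\in\mathcal K$ so that

$$h=\frac1{|a|}=\frac{|\alpha|^b}{br_0}$$

is an integer greater than $b$. Set $N=(2h+1)B-q$, which exceeds $(2b+1)B$. Point 1 of Proposition 3 yields the attractor $S^1\times V$.

*Locking the phase $\psi$.* It remains to remove the extra circle. The frequency $n=h(N+B)$ belongs only to bands $h$ and $h+1$. It is the highest frequency of the former, and exceeds the lowest frequency of the latter by $q$. Using Eq.(24), its complex conjugate, and $e_q=-at^q$, we obtain

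$$C_n=(-1)^{h-1}e^{ih\psi}\Big(\frac{\bar a^h}h+a^{h+1}t^qe^{i\psi}\Big).$$

The two terms have equal modulus, because $|a|=1/h$. For each $r\in V$, the equation $C_n=0$ thus has exactly one solution $\psi\in S^1$. This solution depends smoothly on $r$, and $\partial_\psi C_n\ne0$ there. The equation therefore cuts out cleanly a graph over $V$. By point 2 of Proposition 3, this graph is a continuous attractor of a ring model with symmetric weights, and it is diffeomorphic to the mapping torus of $\Phi$. □

### Proof of Corollary 1

The product $M\times S^1$ is the mapping torus of the identity. A two-dimensional mapping torus is a circle bundle over the circle, hence a torus or a Klein bottle; these arise from the identity and from a reflection. Finally, the fundamental group of a mapping torus surjects onto $\mathbb Z$, so its first Betti number is positive. □
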